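# Robust Tensor Decomposition without Exact Eigenvectors: A Short Proof under Block Sparse Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Anandkumar, Jain, Shi and Niranjan introduced an alternating method, RTD, for separating an incoherent orthogonal tensor from block sparse corruptions. We give a short, self-contained proof of their recovery theorem. Their sparsity condition makes the Euclidean error of each estimated component so small that the inequality $\|x\|_\infty\le\|x\|_2$ replaces the entire entrywise analysis of eigenvectors. A single telescoping identity then controls both thresholding and deflation. Two steps of the printed algorithm need repair, as we show by examples. With these repairs, we prove all the original conclusions under the original assumptions.

## 1 Introduction

We study the recovery of two symmetric tensors $L^*,S^*\in\mathbb R^{n\times n\times n}$ from their sum

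$$T=L^*+S^*,\qquad L^*=\sum_{i=1}^r\sigma_i\,u_i^{\otimes3}.$$

The vectors $u_i$ are orthonormal and incoherent. The tensor $S^*$ has arbitrary entries, supported on blocks with small overlaps. The main theorem of [1] asserts that alternating between low rank approximation and hard thresholding recovers both parts. This paper gives a simpler proof.

### 1.1 Summary of Results

**Guaranteed recovery:** Theorem 1 gives all five conclusions of [1, Theorem 1], at the same sparsity level and with the same $\tilde O(n^{1+c})$ restarts. It restricts neither the size of the corruptions nor the ratio $\sigma_1/\sigma_r$. The proof includes the analysis of the randomized decomposition routine and quotes no result about tensors.

**Two repairs:** Read literally, the theorem in [1] is false, because one very large corruption can spoil the first threshold. In addition, the gradient ascent in [1] seeks an eigenvector that need not exist. Appendix D gives both examples. We compute the first threshold from a trimmed tensor and run the ascent on the deflated tensor. Our proof also covers the printed threshold when it has the right scale, and the printed ascent when $\sigma_1/\sigma_r\le\sqrt n$.

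**Overview of techniques:** The proof in [1] starts from exact eigenvectors of the noisy tensor. It expands them in a Neumann series and bounds each term in $\ell_\infty$. It also imports analyses of the power method and its initialization from [3, 4].

We use none of these steps. Put $\alpha=\mu^3r/n^{3/2}$, where $\mu$ is the incoherence, and suppose that the remaining corruption has entries $O(\alpha\gamma)$.

1. Block sparsity bounds its spectral norm by some $\epsilon\ll\gamma/\sqrt n$.
2. The power method finds each large component $u_i$ to Euclidean error $O(\epsilon/\sigma_i)$. This also bounds the error in each coordinate.
3. Each term in the error of a rank one tensor has one such error factor and two incoherent factors. The large components therefore contribute entrywise error $O(\epsilon\mu^2r/n)\ll\alpha\gamma$.

This is the contraction that thresholding needs. The calculation in step 3 also bounds the deflation error, which reduces step 2 to a local expansion around $u_i$. In particular, gradient ascent can be omitted.

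### 1.2 Related Work

**Robust matrix decomposition:** The staged algorithm and its thresholding induction come from Netrapalli et al. [2], by way of [1]. Our condition on the first threshold parallels one assumed by Cai, Cai and Wei [8, Theorem 2.2]. Yi et al. [9] also initialize by discarding large entries.

**Orthogonal tensor decomposition:** The robust power method is analyzed in [3, 6, 7], and initialization by random slices in [4]. The fact that deflation errors do not accumulate is due to [3, Lemma B.5] and to Mu, Hsu and Goldfarb [5]. We locate a near-maximizer as in [5, Lemma 2.3]. The guarantees for full decomposition in [3, 5, 6] compare the noise with the smallest weight. RTD needs a version in which the noise can exceed that weight, and we prove it directly.

**Robust tensor decomposition:** The closest work is [1], and we know of no other proof of its theorem. Our Lemma 4 is its spectral bound for block sparse tensors. We prove it by a duality argument of Halász–Montgomery type, in place of the Gershgorin and Perron–Frobenius theorems.

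## 2 The Algorithm

**Notations:** We write $\|x\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The operator $\mathcal H_\zeta$ sets to zero all entries of magnitude below $\zeta$. Constants in $O(\cdot)$ are absolute.

**Tensor preliminaries:** A tensor $A$ defines a trilinear form $A(x,y,z)$, and $\|A\|$ is its maximum over unit vectors. Leaving arguments free gives the vector $A(I,y,z)$ and the matrix $A(I,I,z)$. We abbreviate $A[x]=A(x,x,x)$. By Cauchy–Schwarz, the norm of an orthogonal tensor is its largest weight.

**RTD method:** Let $\beta=4\alpha=4\mu^3r/n^{3/2}$. Obtain $T^\flat$ from $T$ by zeroing its $m=\lfloor n^3/(4r\mu^6)\rfloor$ entries of largest magnitude.

> **Algorithm 1 (RTD).**
>
> 1. Set $\zeta_0=\beta\|T^\flat\|_F/\sqrt r$ and $S=\mathcal H_{\zeta_0}(T)$.
> 2. For each stage $l=1,\dots,r$:
>    - Set $\tau=\lceil10\log\max\{3,\ n^{3/2}\beta\|T-S\|/\delta\}\rceil$.
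>    - For $t=0,\dots,\tau$, compute $(L,\lambda_l,\lambda_{l+1})=P_l(T-S)$, and then set $S=\mathcal H_\zeta(T-L)$ with $\zeta=\beta(\lambda_{l+1}+2^{-t}\lambda_l)$.
>    - Stop if $\beta\lambda_{l+1}<\delta/(2n^{3/2})$.
> 3. Return the last iterates as $\hat L,\hat S$.

> **Procedure 1 ($P_l(A)$).**
>
> 1. Set $A_1=A$. For each round $j=1,\dots,l+1$:
>    - Draw $N_1$ independent vectors $\theta\sim\mathcal N(0,I)$. For each, start at a top singular vector of $A_j(I,I,\theta)$ and take $N_2$ steps of $x\mapsto A_j(I,x,x)/\|A_j(I,x,x)\|$. A step with zero denominator leaves $x$ unchanged.
>    - Let $v_j$ be the end point with the largest $A_j[x]$. Set $\lambda_j=A_j[v_j]$ and $A_{j+1}=A_j-\lambda_jv_j^{\otimes3}$.
> 2. For $j\le l$, start at $v_j$ and iterate
> $$x\mapsto x+\frac{A_j(I,x,x)-\lambda_j\|x\|^2x}{4\lambda_j(1+\lambda_j/\sqrt n)},$$
> either to convergence or for any number of steps, including zero. Call the result $\hat u_j$, and set $\hat\lambda_j=A_j[\hat u_j]$.
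> 3. Return $\sum_{j\le l}\hat\lambda_j\hat u_j^{\otimes3}$, $\lambda_l$ and $\lambda_{l+1}$.

**Relation to the printed version:** In [1], the first threshold is $\beta\lambda_1(T)$, where $\lambda_1(T)$ is the estimated top eigenvalue of $T$. Also, step 2 of the procedure there uses $A$ instead of $A_j$. These are the two steps we have repaired.

The other choices settle misprints or ambiguities. The threshold $\zeta$, the stopping test and the powers $n^{3/2}$ follow the proof in the appendix of [1]. (Its pseudocode tests the $(l+1)$st eigenvalue of a rank $l$ estimate.) We deflate after all restarts of a round, rank components in the order found, and use the $\lambda_j$ as the eigenvalue estimates.

**Computational complexity:** Let $\Lambda=\log(3n+n\sigma_1/\delta)$. We show that $O(r\Lambda)$ calls to Procedure 1 suffice. Replacing $\|T-S\|$ in $\tau$ by the easily computed $\|T-S\|_F$ adds $O(\log n)$ iterations per stage and does not affect the argument.

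## 3 Theoretical Guarantees

We use the assumptions of [1].

**(L)** The $u_i$ are orthonormal, $\|u_i\|_\infty\le\mu/\sqrt n$, and $\sigma_1\ge\dots\ge\sigma_r>0$. Thus $r\le n$, and we may take $1\le\mu\le\sqrt n$. Set $\sigma_{r+1}=0$.

**(S)** The tensor $S^*$ is symmetric, and its support lies in that of $\sum_{b=1}^B\psi_b^{\otimes3}$. Each $\psi_b\in\{0,1\}^n$ has at most $d$ ones, $\langle\psi_b,\psi_{b'}\rangle\le\eta d$ for $b\ne b'$, and

$$d\le c_0\Big(\frac n{r\mu^3}\Big)^{2/3},\qquad B\le C_0\min\{n^{2/3}r^{1/3},\ \eta^{-3/2}\}.$$

Here $C_0\ge1$ is any constant, and $c_0$ is sufficiently small in terms of $C_0$. The proof in [1] also takes the constant in $d$ to be small.

**Theorem 1 (Recovery by RTD).** *Assume (L) and (S), and let $\delta,c>0$ and $0<\xi<1$. Take $N_1\ge C_c\,n^{1+c}\log(2r\Lambda/\xi)$ and $N_2\ge C\log(2\Lambda)$, where $C$ is absolute and $C_c$ depends only on $c$. With probability at least $1-\xi$, the output of Algorithm 1 satisfies*

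$$\|\hat L-L^*\|_F\le\delta,\qquad\|\hat S-S^*\|_\infty\le\frac\delta{n^{3/2}},\qquad\operatorname{supp}\hat S\subseteq\operatorname{supp}S^*,$$

*and, after relabeling,*

$$\|\hat u_i-u_i\|_\infty\le\frac\delta{\mu^2r\sqrt n\,\sigma_r},\qquad|\hat\lambda_i-\sigma_i|\le\delta\qquad(i\le r).$$

*If the algorithm stops before stage $r$, the missing pairs $(\hat\lambda_i,\hat u_i)$ are taken to be zero.*

**The printed choices:** The proof uses the first threshold only through

$$\|L^*\|_\infty<\zeta_0\le3\beta\sigma_1.\tag{1}$$

Since $\|L^*\|_\infty\le\alpha\sigma_1$, the printed threshold works whenever $\sigma_1/4<\lambda_1(T)\le3\sigma_1$. Appendix C shows that the printed ascent works whenever $\sigma_1\le\sqrt n\,\sigma_r$.

### 3.1 Analysis of Procedure 1

Appendix B derives Theorem 1 from the following Euclidean guarantee, which is proved in Appendix C.

**Theorem 2 (Leading components).** *There are absolute constants $\kappa>0$ and $K\ge1$ with the following property. Let $L^*$ satisfy (L), let $l\le r$, and let $A=L^*+E$ be symmetric, with $\|E\|\le\epsilon$ and $0<\epsilon\le\kappa\sigma_l/\sqrt n$. Take $N_1\ge C'_c\,n^{1+c}\log(2r/\xi)$ and $N_2\ge\log_2\log_2(\sigma_1/\epsilon)$. With probability at least $1-\xi$, there is an injection $\pi:\{1,\dots,l\}\to\{1,\dots,r\}$ such that:*

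- *(a) for $j\le l$ and $i=\pi(j)$, we have $\sigma_i\ge\frac34\sigma_l$, $|\hat\lambda_j-\sigma_i|\le K\epsilon$ and $\|\hat u_j-u_i\|\le K\epsilon/\sigma_i$;*
- *(b) $\sigma_i\le\sigma_{l+1}+K\epsilon$ for every $i$ outside the range of $\pi$;*
- *(c) $|\lambda_j-\sigma_j|\le K\sqrt n\,\epsilon$ for $j=l,l+1$.*

The power iterations already achieve this accuracy. We only need to know that the ascent, if it is run, preserves it.

**Lemma 3 (Ascent preserves accuracy).** *Let $R=\sum_{k\in U}\sigma_ku_k^{\otimes3}$, and let $(\sigma,u)$ be one of its pairs. Let $A$ be symmetric. Suppose that $\|A-R\|\le\omega$, $|\lambda-\sigma|\le\omega$, and $\omega\|R\|/\sigma^2$ is below a small absolute constant. Put $g(x)=A(I,x,x)-\lambda\|x\|^2x$. For $0<h\le1/\sigma$, the map $x\mapsto x+hg(x)$ is a contraction of the ball $\|x-u\|\le4\omega/\sigma$ into itself. On this ball, $A[x]=\sigma+O(\omega)$.*

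*Proof.* The Jacobian of $g$ is $2A(I,I,x)-\lambda\|x\|^2I-2\lambda xx^\top$. It equals $-\sigma I$ when $(A,\lambda,x)=(R,\sigma,u)$. On the ball it therefore differs from $-\sigma I$ by $O(\omega+\|R\|\omega/\sigma)\le\sigma/2$, so the map is $(1-h\sigma/2)$-Lipschitz. It moves the center by $h\|g(u)\|\le2h\omega$, which is $h\sigma/2$ times the radius. Hence it preserves the ball. Finally,

$$A[x]=\sigma\langle u,x\rangle^3+O(\|R\|\,\|x-u\|^3+\omega)=\sigma+O(\omega).\qquad\square$$

## 4 Conclusion

At the sparsity level (S), Euclidean perturbation bounds are enough to make RTD contract entrywise. Exact eigenvectors play no role. A finer entrywise analysis may still be useful for denser corruptions, where the factor $\sqrt n$ lost in $\|x\|_\infty\le\|x\|$ is no longer affordable.

## A Bounds for block sparse tensors

**Lemma 4 (Spectral norm).** *If $\operatorname{supp}E\subseteq\operatorname{supp}S^*$, then $\|E\|\le\big(d(1+\eta B^{2/3})\big)^{3/2}\|E\|_\infty$.*

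*Proof.* Let $Q$ be the maximum of $\sum_b\langle\psi_b,x\rangle^3$ over nonnegative unit vectors. For unit $x,y,z$, the AM–GM inequality gives

$$|E(x,y,z)|\le\|E\|_\infty\sum_b\langle\psi_b,|x|\rangle\langle\psi_b,|y|\rangle\langle\psi_b,|z|\rangle\le Q\|E\|_\infty.$$

At a maximizer $x$, put $p_b=\langle\psi_b,x\rangle$, so that $Q=\sum_bp_b^3=\langle x,\sum_bp_b^2\psi_b\rangle$. Then

$$Q^2\le\Big\|\sum_bp_b^2\psi_b\Big\|^2\le d\sum_bp_b^4+\eta d\Big(\sum_bp_b^2\Big)^2\le d(1+\eta B^{2/3})\,Q^{4/3},$$

using $\|p\|_4\le\|p\|_3$ and $\|p\|_2\le B^{1/6}\|p\|_3$. $\square$

**Lemma 5 (First threshold).** *The threshold $\zeta_0$ of Algorithm 1 satisfies (1).*

*Proof.* By (S), we have $Bd^3\le C_0c_0^3n^3/(r^2\mu^6)$, so at most $m$ entries are corrupted. Deleting the $m$ largest entries reduces the norm at least as much as deleting the corrupted ones. Thus $\|T^\flat\|_F\le\|L^*\|_F\le\sqrt r\,\sigma_1$, and $\zeta_0\le\beta\sigma_1$.

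For the lower bound, Cauchy–Schwarz gives $\|L^*\|_\infty\le\mu^3n^{-3/2}\sqrt r\,\|L^*\|_F$. Since $T^\flat$ and $L^*$ differ in at most $2m$ entries,

$$\|T^\flat\|_F^2\ge\|L^*\|_F^2-2m\|L^*\|_\infty^2\ge\tfrac12\|L^*\|_F^2.$$

Hence $\zeta_0\ge2\sqrt2\,\|L^*\|_\infty$. $\square$

## B Proof of Theorem 1

The next lemma is the main tool. Its first bound is used for thresholding and the other two for deflation.

**Lemma 6 (Telescoping).** *For $i$ in a set $J\subseteq\{1,\dots,r\}$, suppose that $|\lambda_i-\sigma_i|\le\omega$ and $\|v_i-u_i\|\le\omega/\sigma_i\le n^{-1/2}$. Then $D=\sum_{i\in J}(\lambda_iv_i^{\otimes3}-\sigma_iu_i^{\otimes3})$ satisfies*

$$\|D\|_\infty\le\frac{20\,\omega\mu^2r}n,\qquad\|D\|\le20\,\omega,\qquad\|D(I,u_k,u_k)\|\le\frac{4\sqrt n\,\omega^2}{\min_{i\in J}\sigma_i}\quad(k\notin J).$$

*Proof.* Dropping the index $i$, write

$$\lambda v^{\otimes3}-\sigma u^{\otimes3}=(\lambda v-\sigma u)\otimes v\otimes v+u\otimes\sigma(v-u)\otimes v+u\otimes u\otimes\sigma(v-u).$$

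Here $\|\lambda v-\sigma u\|\le3\omega$ and $\|\sigma(v-u)\|\le\omega$. For a unit vector $x$, the number $q_i(x)=|\langle u_i,x\rangle|+n^{-1/2}$ bounds both $|\langle u_i,x\rangle|$ and $|\langle v_i,x\rangle|$. So for unit $x,y,z$,

$$|D(x,y,z)|\le\omega\sum_{i\in J}\big(3q_i(y)q_i(z)+q_i(x)q_i(z)+q_i(x)q_i(y)\big).$$

On coordinate vectors $q_i\le2\mu/\sqrt n$, which gives the first bound. For any unit $x$, the vector $(q_i(x))_{i\in J}$ has norm at most $1+\sqrt{r/n}\le2$, which gives the second. The third follows from

$$|D(x,u_k,u_k)|\le\sum_{i\in J}2\sigma_i(\omega/\sigma_i)^2q_i(x),\qquad\sum_{i\in J}q_i(x)\le2\sqrt n.\qquad\square$$

We also use an elementary fact about thresholding. If $\|L-L^*\|_\infty\le a<\zeta$ and $S=\mathcal H_\zeta(T-L)$, then

$$\operatorname{supp}S\subseteq\operatorname{supp}S^*,\qquad\|S-S^*\|_\infty\le a+\zeta.\tag{2}$$

Indeed, $T-L$ is entrywise within $a$ of $S^*$, and thresholding moves each entry by less than $\zeta$.

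*Proof of Theorem 1.* Assume for now that each call to Procedure 1 whose input meets the noise condition of Theorem 2 satisfies (a)–(c). Let $\gamma_{l,t}=\sigma_{l+1}+2^{-t}\sigma_l$. We show by induction that, on entering iteration $(l,t)$,

$$\operatorname{supp}S\subseteq\operatorname{supp}S^*,\qquad\|S-S^*\|_\infty\le14\alpha\gamma_{l,t}.\tag{3}$$

For $(l,t)=(1,0)$, this follows from (1) and (2) with $L=0$. All iterates are symmetric.

**One iteration:** Write $\gamma=\gamma_{l,t}\le2\sigma_l$. Set $\nu=\min\{\kappa/2,\ 1/(100K)\}$ and $\epsilon=\nu\gamma/\sqrt n$. For small $c_0$, Lemma 4 and (3) give

$$\|S^*-S\|\le\big(c_0(1+C_0^{2/3})\big)^{3/2}\frac n{r\mu^3}\cdot14\alpha\gamma\le\epsilon.$$

Thus Theorem 2 applies to $T-S=L^*+(S^*-S)$, and $K\sqrt n\,\epsilon\le\gamma/100$.

By (a), Lemma 6 applies to the recovered components with $\omega=K\epsilon$. Bounding the other components by (b) and incoherence, we get

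$$\|L-L^*\|_\infty\le\frac{20K\epsilon\mu^2r}n+\alpha(\sigma_{l+1}+K\epsilon)\le2\alpha\gamma.\tag{4}$$

By (c), we have $3\alpha\gamma\le\zeta\le5\alpha\gamma$. So by (2), the new $S$ satisfies

$$\operatorname{supp}S\subseteq\operatorname{supp}S^*,\qquad\|S-S^*\|_\infty\le7\alpha\gamma.\tag{5}$$

Since $\gamma_{l,t}\le2\gamma_{l,t+1}$, this gives (3) for the next iteration of the stage.

**End of a stage:** Put $\delta'=\delta/(\mu^3r)$. At the start of the stage, $\sigma_1/2\le\|T-S\|\le2\sigma_1$. Hence $\tau=O(\Lambda)$ and $2^\tau\ge\max\{3,2\sigma_1/\delta'\}^6\ge100\sigma_1/\delta'$. For $\gamma=\gamma_{l,\tau}$ we obtain

$$0\le\gamma-\sigma_{l+1}\le\delta'/100,\qquad|\lambda_{l+1}-\gamma|\le(\gamma+\delta')/100.$$

The stopping test reads $\lambda_{l+1}<\delta'/8$.

If the test fails, then $\gamma\ge\delta'/10$, and so $\sigma_{l+1}\ge\gamma/2\ge\delta'/20$. In particular, $l<r$ and $\gamma\le2\gamma_{l+1,0}$. Thus (5) gives (3) for the next stage.

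If the test succeeds, then $\gamma\le\delta'/7$. Since $\alpha\delta'=\delta/n^{3/2}$, the claims about $\hat L$ and $\hat S$ follow from (4), (5) and $\|\cdot\|_F\le n^{3/2}\|\cdot\|_\infty$.

The claimed bound on $\|\hat u_i-u_i\|_\infty$ equals $\mu\delta'/(\sqrt n\,\sigma_r)$. For recovered components, this bound and the bound on $\hat\lambda_i$ follow from (a), because $K\epsilon\le\delta'/\sqrt n$. For a missing component, (b) gives $\sigma_r\le\sigma_i\le\delta'\le\delta$. As $\|u_i\|_\infty\le\mu/\sqrt n$, the zero pair satisfies both bounds.

**Probability:** Up to the first unsuccessful call, there are $O(r\Lambda)$ calls. Each has $\sigma_l\ge\min\{\sigma_1,\delta'/20\}$ and $\epsilon\ge\nu2^{-\tau}\sigma_l/\sqrt n$. So $\log(\sigma_1/\epsilon)=O(\Lambda)$, and the stated $N_2$ suffices. Each call uses fresh randomness, and a union bound with the stated $N_1$ completes the proof. $\square$

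## C Proof of Theorem 2

We take $\kappa$ sufficiently small. Implied constants are independent of $\kappa$.

We construct $\pi$ round by round. Let $U_j$ be the set of indices not matched before round $j$, and let $s_j=\max_{i\in U_j}\sigma_i$, with $s_j=0$ if $U_j$ is empty. The sequence $s_j$ is nonincreasing, and $s_j\ge\sigma_j$.

Call round $j$ *strong* if $\sqrt n\,\epsilon\le\kappa s_j$. Every round $j\le l$ is strong. We show by induction that each strong round has an index $\pi(j)=i\in U_j$ with

$$\sigma_i\ge s_j-O(\epsilon)\ge\tfrac34s_j,\qquad|\lambda_j-\sigma_i|\le50\epsilon,\qquad\|v_j-u_i\|\le50\epsilon/\sigma_i.\tag{6}$$

**Deflation:** Assume (6) for the earlier rounds. Write $s=s_j$ and $A_j=R+F$, where $R=\sum_{k\in U_j}\sigma_ku_k^{\otimes3}$. Then $F=E-D$, with $D$ as in Lemma 6 for $\omega=50\epsilon$. Therefore

$$\|F\|\le1001\epsilon.\tag{7}$$

Now suppose that round $j$ is strong. The same lemma gives

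$$\|F(I,u_i,u_i)\|\le\epsilon+O(\sqrt n\,\epsilon^2/s)\le2\epsilon\qquad(i\in U_j).\tag{8}$$

Call $i\in U_j$ *leading* if $\sigma_i\ge(1-\frac1{4\sqrt n})s$. Extend the $u_k$ to an orthonormal basis. Below, $x_k$ and $\theta_k$ denote coordinates in this basis.

**Initialization:** Fix a leading $i$, and put $a=\sqrt{2\log(8n)}$ and $b=(a+1)s/\sigma_i$. Consider the event

$$b\le\theta_i\le b+1,\qquad\max_{k\ne i}|\theta_k|\le a,\qquad\sum_{k\ne i}\theta_k^2\le4n.$$

The last two conditions each fail with probability at most $1/4$, by the Gaussian tail bound and Markov's inequality. They are independent of the first. Since $b+1=(1+o(1))\sqrt{2\log n}$, the event has probability at least $\frac1{2\sqrt{2\pi}}e^{-(b+1)^2/2}=n^{-1-o(1)}$.

There are at most $r^2$ pairs of a strong round and a leading index. So, with probability at least $1-\xi$, every such pair has a restart on which the event occurs. We assume this from now on.

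On this event, $R(I,I,\theta)$ has eigenvalue at least $(a+1)s$ at $u_i$, and norm at most $as$ on $u_i^\perp$. Also $\|F(I,I,\theta)\|=O(\sqrt n\,\epsilon)\le s/100$. By Weyl's inequality, the top singular vector $x$ of their sum is an eigenvector with eigenvalue at least $(a+0.99)s$. Projecting its eigenvalue equation onto $u_i^\perp$ gives

$$(a+0.99)s\,\|x_\perp\|\le as\,\|x_\perp\|+s/100.$$

Thus $\|x_\perp\|\le1/99$. The power map ignores the sign of $x$, so we may assume $\|x-u_i\|\le1/32$.

**Power iterations:** Let $i$ be leading, let $x$ be a unit vector, and put $\rho=\|x-u_i\|$. Then $x_i=1-\rho^2/2$ and $\sum_{k\ne i}x_k^2=1-x_i^2\le\rho^2$. It follows that $\|R(I,x,x)-\sigma_iu_i\|\le2s\rho^2$. By (7) and (8),

$$\|F(I,x,x)\|\le2\epsilon+2\|F\|\rho\le2\epsilon+\|F\|^2/s+s\rho^2\le3\epsilon+s\rho^2.$$

So $A_j(I,x,x)/\sigma_i$ lies within $4(\epsilon/s+\rho^2)$ of $u_i$. Normalizing at most doubles this distance. For $\rho\le1/32$, the next error $\rho'$ therefore satisfies

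$$16\rho'\le\max\{256\epsilon/s,\ (16\rho)^2\}.$$

Starting from $16\rho\le1/2$, we reach $16\rho\le\max\{256\epsilon/s,\ 2^{-2^{N_2}}\}=256\epsilon/s$. Hence every leading $u_i$ has an end point within $16\epsilon/s$ of it.

**Selection:** For leading $i$ and $\rho\le1/10$, we have

$$R[u_i]-R[x]=\sigma_i(1-x_i^3)-\sum_{k\in U_j\setminus\{i\}}\sigma_kx_k^3\in[s\rho^2,\ 1.6\,s\rho^2].$$

This holds because $1.49\rho^2\le1-x_i^3\le1.5\rho^2$ and the sum has magnitude at most $s\rho^3$. Expanding $F[x]$ around $u_i$ and using (8) gives $|F[x]-F[u_i]|\le6\epsilon\rho+4\|F\|\rho^2$. Hence

$$\tfrac12s\rho^2-6\epsilon\rho\ \le\ A_j[u_i]-A_j[x]\ \le\ 2s\rho^2+6\epsilon\rho.\tag{9}$$

The winner $v_j$ is at least as good as each end point found above. So the upper bound in (9) gives

$$A_j[v_j]\ge A_j[u_i]-608\,\epsilon^2/s\qquad\text{for every leading }i.\tag{10}$$

Apply (10) first to an index of weight $s$. By (7),

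$$0<s-O(\epsilon)\le R[v_j]\le\max_{k\in U_j}\sigma_k\langle u_k,v_j\rangle.$$

Let $i$ attain this maximum. Then $\sigma_i\ge s-O(\epsilon)$, so $i$ is leading. Also $\langle u_i,v_j\rangle\ge1-O(\epsilon/s)$, so $\rho=\|v_j-u_i\|\le1/10$.

Now apply (9) and (10) to this $i$. They give $\frac12s\rho^2-6\epsilon\rho\le608\epsilon^2/s$, and so $\rho\le50\epsilon/s$. Finally, (8) and (9) give $|\lambda_j-\sigma_i|\le2\epsilon+O(\epsilon^2/s)\le3\epsilon$. This proves (6).

**The three conclusions:** For $j\le l$, apply Lemma 3 to $A_j=R+F$ with $\omega=1001\epsilon$. Its hypotheses follow from (6), (7) and $\|R\|=s_j\le\frac43\sigma_{\pi(j)}$. This proves (a). If $\sigma_1\le\sqrt n\,\sigma_r$, the lemma also applies to the undeflated tensor $L^*+E$, since then $\omega\sigma_1/\sigma_{\pi(j)}^2=O(\kappa)$.

For $j\le\min\{l+1,r\}$, the indices $\pi(1),\dots,\pi(j-1)$ and an index attaining $s_j$ all have weight at least $s_j-O(\epsilon)$. Thus

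$$\sigma_j\le s_j\le\sigma_j+O(\epsilon).$$

This also holds for $j=r+1$, where $s_j=\sigma_j=0$. It gives (b), and together with (6) it gives (c) for strong rounds.

If round $l+1$ is not strong, then (7) shows that both $|\lambda_{l+1}|$ and $\sigma_{l+1}$ are at most $\sqrt n\,\epsilon/\kappa+1001\epsilon$. So (c) holds once $K$ is chosen large enough after $\kappa$. $\square$

## D Why the two repairs are needed

These examples are not used in the proofs above.

**The first threshold:** Let $n$ be large, $r=1$ and $u=(0,0,1,\dots,1)/\sqrt{n-2}$, so that $\beta=4(n-2)^{-3/2}$. Take

$$L^*=u^{\otimes3},\qquad S^*=(3/\beta)\,e_1^{\otimes3}+2\,e_2^{\otimes3}.$$

Assumptions (L) and (S) hold with $d=1$, $B=2$ and $\eta=1/2$.

Every input to Procedure 1 below is an orthogonal tensor with at most three components. Each restart almost surely finds one of them exactly, and finds the heaviest with probability at least $1/3$. So the procedure is exact with high probability.

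The printed threshold is $\beta\lambda_1(T)=3$, which gives $S=(3/\beta)e_1^{\otimes3}$. The rank one estimate of $T-S$ is then $L=2e_2^{\otimes3}$. All later thresholds lie in $[\beta,3\beta]$, while $\|L^*\|_\infty=\beta/4$. Hence $S$ and $L$ never change, and $\|\hat L-L^*\|_F=\sqrt5$ however small $\delta$ is.

**Ascent without deflation:** Let $n$ be large and even. Choose orthonormal $u_1,u_2$ with entries $\pm n^{-1/2}$ and positive first entries, and take

$$L^*=5n^3u_1^{\otimes3}+u_2^{\otimes3},\qquad S^*=n^{-3/2}e_1^{\otimes3}.$$

The corruption has size $\alpha/2$. In stage 1 we have $\gamma\ge1$, so (4) gives $\|T-L\|_\infty\le2.5\alpha\gamma<\zeta$. For small $\delta$, stage 2 therefore begins with the input $T$ itself.

Suppose that $T(I,x,x)=\lambda x$ and $\|x-u_2\|\le1/(2\sqrt n)$. Put $p=\langle u_1,x\rangle$, $q=\langle u_2,x\rangle$ and $w=n^{-2}\langle e_1,x\rangle^2$. Then $\frac14n^{-3}\le w\le\frac94n^{-3}$, and

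$$\lambda q=q^2+w,\qquad\lambda p=5n^3p^2+w.$$

The first equation gives $0<\lambda\le2$. The second has a real solution only if $\lambda^2\ge20n^3w\ge5$, a contradiction.

Thus $T$ has no eigenvector in this ball, although $\|S^*\|=n^{-3/2}$. The printed ascent has no fixed point there, and the nearby eigenvector asserted in [1, Theorem 2] does not exist.
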